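# Periodic Shutdowns Beat the Best Base-Stock Policy in Lost Sales Inventory Systems with Long Lead Times

Claude

*Autonomous unpublished manuscript*

Adaptive algorithms for lost sales systems vary the order-up-to level over time and are measured against the best constant level. Since demand is stationary and the cost is convex in the level, one expects that no sequence of levels fixed in advance can beat this benchmark. We show that one can. Consider any demand distribution with $2+\varepsilon$ moments, and any costs for which the smallest possible demand is not a newsvendor solution. For all long lead times, a periodic schedule of levels beats every constant level, by a margin that does not vanish as the lead time grows. The schedule stops ordering, lets the system run empty, and refills it evenly. In the excluded case, a constant level is optimal among all policies. For exponential demand, shutdowns pay at every lead time $\tau\ge1$ when the ratio of penalty to holding cost is below a threshold of order $\sqrt\tau$. The analysis rests on fluctuation estimates for a directed percolation model.

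*Key words:* Base-Stock Policy; Lost Sales; Periodic Control; Last-Passage Percolation

*MSC2020 Subject Classification:* Primary: 90B05; Secondary: 60K35, 60J20

---

## 1. Introduction

We consider a single product under periodic review, with i.i.d. demands, lost sales, and a lead time of $\tau$ periods. Leftover stock costs $h$ per unit per period, and a lost sale costs $b$. Huh, Janakiraman, Muckstadt, and Rusmevichientong [9] construct a period-dependent base-stock policy whose average cost converges to that of the best constant base-stock level. Their analysis counts the transient that follows each change of level as a loss.

We ask whether such transients can be a gain. *Can a deterministic sequence of order-up-to levels, chosen before any demand is seen, have a smaller long-run average cost than every constant level?*

With backorders or zero lead time it cannot, because a constant level is optimal among all policies. With lost sales and a long lead time, we show that it almost always can. A base-stock policy reorders whatever it sells, so noise accumulates in the pipeline. Emptying and refilling the pipeline erases this noise, at the price of two lead times of sales. We prove that the resulting saving exceeds the profit of any fixed number of lead times.

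### 1.1 Connections to the Literature

Janakiraman and Roundy [10] prove that the cost of a base-stock policy is convex in its level. Huh et al. [9] use this to learn the best level with regret $O(T^{2/3})$. Zhang et al. [17] and Agrawal and Jia [1] reduce the regret to order $\sqrt T$, up to logarithms, against the same benchmark.

Other classes of policies are known to beat this benchmark. Constant orders are asymptotically optimal for long lead times [6, 16], and capping the orders also helps [15]. In continuous review with Poisson demand, Hu [8] notes that base-stock deliveries repeat the timing of past sales, and finds the worst-case loss. These improvements change the ordering rule. To our knowledge, it has not been asked whether the order-up-to rule itself can be improved by varying its level on a fixed calendar.

Our first contribution is a necessary and sufficient condition for such an improvement at long lead times (Theorem 7). The condition holds for every continuous demand distribution. The gain in profit can be an arbitrarily large factor: as $\tau\to\infty$, schedules always earn at least a third of the optimal profit, while constant levels guarantee no positive fraction (Theorem 10).

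Our second contribution is the estimate behind this result. We relate the inventory system to the percolation model of Seppäläinen [14], whose connection with queues is described by Martin [11]. We show that, for general weights and every nondegenerate ordering rate, the expected point-to-line passage time falls unboundedly far below its linear approximation (Theorem 5). The closest results concern undirected point-to-point percolation [2, 7, 12]. From Auffinger et al. [2] we take the idea that nearly additive means force nearly diffusive fluctuations. We combine it with the methods of Newman and Piza [13], Benjamini et al. [3], and Damron et al. [4].

Our third contribution concerns exponential demand (Theorem 11). We show that starting from an even pipeline saves a total of order $\tau^{3/2}$, and we find the constant. We also give an explicit condition under which shutdowns pay, for each $\tau\ge1$.

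### 1.2 Organization

Section 2 sets up the model. Section 3 studies constant levels and introduces the percolation model. Section 4 defines the shutdown schedule and proves the main result, and Section 5 treats exponential demand. The longer proofs are in the appendices.

## 2. Problem Formulation and Model Description

Let $h,b>0$, $\tau\ge1$, and $n=\tau+1$. The demands $D_1,D_2,\ldots$ are independent copies of a nonnegative random variable $D$ with distribution function $F$ and mean $\mu>0$. We assume $E[D^{2+\varepsilon}]<\infty$ for some $\varepsilon>0$. Atoms are allowed. Let $\underline d$ be the smallest point of the support of $D$, and let $q=P[D=\underline d]$.

In each period a delivery arrives, an order is placed, and then demand occurs. An order placed in period $t$ arrives in period $t+\tau$. Let $A_t$ be the total supply received by period $t$, and let $Z_t$ be the total sales in periods $1,\ldots,t$, with $Z_0=0$. The leftover is $L_t=A_t-Z_t$, and period $t$ costs
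$$hL_t+b\,(D_t-Z_t+Z_{t-1}).$$

A *schedule* is a deterministic periodic sequence of levels $S_t\ge0$. In period $t$ the manager raises the inventory position to $S_t$ if it is lower, and otherwise orders nothing. The position before ordering is $A_{t+\tau-1}-Z_{t-1}$, so
$$Z_t=\min\{Z_{t-1}+D_t,\ A_t\},\qquad A_{t+\tau}=\max\{A_{t+\tau-1},\ Z_{t-1}+S_t\}.\tag{1}$$

Unless stated otherwise, the system starts empty: $A_1=\cdots=A_\tau=0$. The *average cost* is the upper limit of the expected cost per period. We write $C_\tau(S)$ for the average cost of the constant level $S$. The benchmark is $C^*_\tau=\inf_{S\ge0}C_\tau(S)$.

## 3. Long-Run Average Costs Under a Constant Level

### 3.1 A Covering Formula

Fix a constant level $S$ and an initial pipeline $0=A_0\le A_1\le\cdots\le A_\tau\le S$. For $t\ge n$, equation (1) gives $A_t=Z_{t-n}+S$, and hence
$$Z_t=\min\{Z_{t-1}+D_t,\ Z_{t-n}+S\}.\tag{2}$$

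Consider the following covering problem on the periods $s+1,\ldots,t$. We may buy any intervals of $n$ consecutive integers at a price of $S$ each, and we pay $D_u$ for each period $u$ left uncovered. Let $M(s,t)$ be the minimum cost, with $M(s,t)=0$ for $t\le s$.

**Lemma 1** *Under the constant level $S$, for $t\ge0$ and $T\ge n$,*
$$Z_t=\min_{0\le k\le\tau}\{A_k+M(k,t)\},\tag{3}$$
$$\sum_{t=1}^T L_t=\sum_{k=1}^\tau A_k+(T-\tau)S-\sum_{t=T-\tau}^T Z_t.\tag{4}$$
*The sales rate $\lambda(S)=\lim_t E[Z_t]/t=\lim_t E[M(0,t)]/t$ exists and does not depend on the initial pipeline. The mean leftover is $\ell(S)=S-n\lambda(S)$, and*
$$C_\tau(S)=h\,\ell(S)+b\,(\mu-\lambda(S)).$$

*Proof.* For $t\le\tau$, both sides of (3) equal $\min_{k\le t}\{A_k+D_{k+1}+\cdots+D_t\}$. For $t\ge n$, each $M(k,\cdot)$ satisfies (2), as one sees by deciding whether to cover period $t$. Thus (3) follows by induction. Summing $L_t=Z_{t-n}+S-Z_t$ over $t\ge n$ gives (4).

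By (3), $|Z_t-M(0,t)|\le S$. Since $E[M(0,t)]$ is subadditive in $t$, the limit exists. The last two formulas follow from (4). □

The next result shows how far the argument from convexity goes.

**Theorem 2** *Suppose that, from some period on, the inventory position before ordering is almost surely at most $S_t$. Then the average cost of the schedule is at least $C_\tau(\bar S)$, where $\bar S$ is its mean level.*

*Proof.* Eventually (2) holds with $S_{t-\tau}$ in place of $S$. Summing as in (4), the expected cost of $T$ periods is
$$T(h\bar S+b\mu)-(nh+b)E[Z_T]+O(1).$$
Let $Z^{(i)}$ solve the same recursion for the $i$th cyclic shift of the schedule, with $Z^{(i)}_t=0$ for $t\le0$. The recursion is nonexpansive in the supremum norm and the demands are i.i.d., so $E[Z^{(i)}_T]=E[Z_T]+O(1)$.

The solution is a minimum of affine functions of the levels. Therefore the average of $Z_T^{(i)}$ over all shifts is at most $M(0,T)$, computed at level $\bar S$. Hence $\limsup_T E[Z_T]/T\le\lambda(\bar S)$. □

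A winning schedule must therefore drop its level below the current inventory position.

### 3.2 A Percolation Model

Place independent copies $D_{x,y}$ of $D$ at the sites $(x,y)$, where $x\ge1$ is the column and $y\ge1$ is the row. A *path in $m$ rows* is a set
$$\pi=\{(1,y_1),\ldots,(k,y_k)\},\qquad k\ge0,\quad 1\le y_1\le\cdots\le y_k\le m.$$
For a rate $\rho\in[0,\mu]$, its weight is $W(\pi)=\sum_{v\in\pi}(\rho-D_v)$. Define
$$H_m=\sup_\pi W(\pi),\qquad g_m(\rho)=E[H_m],\qquad G(\rho)=\sup_m \frac{g_m(\rho)}{m}.$$
Let $g_{m,r}(\rho)$ be defined like $g_m(\rho)$, using only paths with at most $r$ sites. It is continuous in $\rho$ and increases to $g_m(\rho)$ as $r\to\infty$. In particular, $G$ is lower semicontinuous.

For $\rho<\mu$, choose $\theta>0$ such that $z:=E[e^{\theta(\rho-D)}]<1$. Then
$$\sum_\pi E[e^{\theta W(\pi)}]=\sum_{k\ge0}\binom{k+m-1}{k}z^k=(1-z)^{-m}.\tag{5}$$
Thus $G(\rho)<\infty$, and an optimal path exists almost surely. We select one by a fixed rule and call it $\pi^*$.

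**Lemma 3** *Let $\rho<\mu$. Then $g_{m+m'}\ge g_m+g_{m'}$, and so $g_m/m\to G$. Moreover, $H_{km}$ is almost surely at least a sum of $k$ independent copies of $H_m$.*

*Proof.* Follow the optimal path in the first $m$ rows. From the next column, follow the optimal path in the next $m'$ rows. Given the first $m$ rows, the weight of this continuation has the law of $H_{m'}$. Iterating gives the last claim. □

**Lemma 4** *Let $q<1$ and $\kappa>q/(1-q)$. There are $\eta,\epsilon,\alpha>0$ with the following property. Whenever $x\ge\kappa m$, with probability at least $1-e^{-\alpha x}$, every path with $x$ sites in $m$ rows has at least $\epsilon x$ sites $v$ with $D_v>\underline d+\eta$.*

The main result of this section is the following theorem. Its proof, and that of Lemma 4, appear in Appendix A.

**Theorem 5** *For every $\rho\in(\underline d,\mu)$,*
$$\sup_{m\ge1}\ \{mG(\rho)-g_m(\rho)\}=\infty.$$

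### 3.3 A Lower Bound on the Benchmark

Define
$$c(\rho)=hG(\rho)+b(\mu-\rho),\qquad c^*=\min_{0\le\rho\le\mu}c(\rho).$$
The minimum is attained because $G$ is lower semicontinuous.

**Lemma 6** *We have $\liminf_{\tau\to\infty}C^*_\tau\ge c^*$. If $q<b/(b+h)$, every minimizer of $c$ lies in $(\underline d,\mu)$.*

*Proof.* Fix $S$ and $m$, and let $\lambda=\lambda(S)$. We build a cover in blocks. Starting after period $s$, form the array
$$D_{x,y}=D_{s+x+(y-1)n},\qquad 1\le x\le n,\quad 1\le y\le m.$$
Take its best path for the rate $\lambda$. Say that this path has $X\le n$ sites and weight $W$, so that $E[W]=g_{m,n}(\lambda)$.

Leave uncovered the periods corresponding to its sites in row 1, and cover the next $n$ periods. Do the same for rows $2,\ldots,m$ in turn. This handles $X+mn$ periods at cost $mS+\lambda X-W$. No demand after period $s+mn$ was inspected, so successive blocks are i.i.d. The renewal-reward theorem gives
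$$\lambda\le\frac{mS+\lambda E[X]-g_{m,n}(\lambda)}{E[X]+mn},$$
that is, $\ell(S)\ge g_{m,n}(\lambda)/m$. Hence
$$C_\tau(S)\ge h\,g_{m,r}(\lambda)/m+b(\mu-\lambda)\qquad\text{for all } m \text{ and all } r\le n.$$
Take nearly optimal levels along a sequence of lead times that realizes the lower limit, and pass to a subsequence on which $\lambda\to\lambda_\infty$. Taking limits, and then the supremum over $r$ and $m$, gives $\liminf_\tau C^*_\tau\ge c(\lambda_\infty)\ge c^*$.

Now let $q<b/(b+h)$. Then $D$ is not constant, so $g_1(\mu)$, the expected maximum of a mean-zero random walk, is infinite. Thus $\mu$ is not a minimizer.

Choose $\kappa$ with $q/(1-q)<\kappa<b/h$ and apply Lemma 4. Let $\rho=\underline d+s<\mu$, where $0<s<\epsilon\eta$. A path with $x$ sites has weight at most $sx$, and its weight is negative on the event in Lemma 4. Therefore
$$g_m(\rho)\le s\kappa m+s\sum_{x\ge1}xe^{-\alpha x},$$
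and so $G(\rho)\le s\kappa$. It follows that $c(\rho)<b(\mu-\underline d)$, whereas $c\ge b(\mu-\underline d)$ on $[0,\underline d]$. □

## 4. A Shutdown Schedule

### 4.1 Description of the Schedule

The schedule has two parameters, a rate $\rho>0$ and an integer $m\ge1$.

**Schedule SHUTDOWN$(\rho,m)$.** Repeat the following cycle of $(m+2)n$ periods:
$$S_t=\begin{cases}\rho t, & 1\le t\le n\quad\text{(refill)},\\ \rho n,& n<t\le mn\quad\text{(run)},\\ 0,& mn<t\le(m+2)n\quad\text{(shut down)}.\end{cases}$$

Let $J_\tau(\rho,m)$ denote its average cost. Our main result is the following dichotomy, proved in Section 4.3.

**Theorem 7**

*(i) If $q<b/(b+h)$, there are $\rho$, $m$, $\tau_0$, and $\delta>0$, depending only on $F$, $b$, and $h$, such that*
$$J_\tau(\rho,m)\le C^*_\tau-\delta\qquad\text{for all }\tau\ge\tau_0 .$$

*(ii) If $q\ge b/(b+h)$, then for every $\tau$ the constant level $(\tau+1)\underline d$ is optimal among all policies.*

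Continuous demand, as assumed in [9], has $q=0$. Part (i) then applies for all $b$ and $h$. A period-dependent base-stock policy can therefore have regret at most $-\delta T+o(T)$ against the benchmark of [1, 9, 17].

### 4.2 Preliminary Results

The *even start* is the system with constant level $\rho n$ and initial pipeline $A_k=\rho k$ for $1\le k\le\tau$. Let $V(T)$ be its expected cost over $T$ periods, and let $L^e_t$ be its leftover. Let $\Sigma_i$ denote a sum of $i$ further independent demands.

**Lemma 8** *Each cycle of SHUTDOWN$(\rho,m)$ begins with nothing on order and some stock $w\in[0,\rho n]$. Given $w$, its expected cost is at most*
$$V(mn)+2nb\mu+h\sum_{i=1}^{n+1}E[(L^e_{mn}-\Sigma_i)^+]+3hnw .$$

*Proof.* The inventory position never exceeds $\rho n$, and the last delivery of a cycle arrives in its period $mn+\tau$. This proves the first claim.

Suppose $w=0$. The first $\tau$ periods have no stock. By (1), the next $mn$ periods reproduce the even start. The last $n+1$ periods have no deliveries. Bounding the expected penalty by $b\mu$ in each of the $2n$ outer periods gives the result.

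For general $w$, use the same demands and count supply and sales from the start of the cycle. Induction in (1) shows that $A^w_t-A^0_t$ and $Z^w_t-Z^0_t$ lie in $[0,w]$. In particular, total lost sales do not increase. The total leftover increases by
$$\sum_t(A^w_t-A^0_t)-\sum_t(Z^w_t-Z^0_t).$$
In both systems $A_{t+\tau}=Z_{t-1}+\rho n$ for $n\le t\le mn$. Hence all but $3n-1$ terms of the first sum cancel against terms of the second, and the increase is at most $3nw$. □

**Lemma 9** *For $0<\rho<\mu$ and $m\ge1$,*
$$\limsup_{\tau\to\infty}J_\tau(\rho,m)\le\frac{h\,g_m(\rho)+bm(\mu-\rho)+2b\mu}{m+2}.$$

*Proof.* For the even start, let $Y_t=\rho t-Z_t$ for $t\ge1$ and $Y_t=0$ for $t\le0$. Then $A_t=\rho t-Y_{t-n}$ for all $t\ge1$, so
$$Y_t=\max\{Y_{t-1}+\rho-D_t,\ Y_{t-n}\},\qquad L^e_t=Y_t-Y_{t-n}.$$
Consequently,
$$V(mn)=h\sum_{r=1}^nE[Y_{(m-1)n+r}]+b\,\big(mn(\mu-\rho)+E[Y_{mn}]\big).$$

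Fix $t=(m-1)n+r$ with $1\le r\le n$. Unrolling the recursion shows that $Y_t$ is the largest weight of a path in $m$ rows of the array
$$D_{x,y}=D_{t-(x-1)-(y-1)n},$$
among paths that use only positive indices. The indices along any one path are distinct. The indices of all sites with $x\le r$ are positive and distinct. Since $W^+\le e^{\theta W}/\theta$, both $E[Y_t]$ and $g_m$ lie between $g_{m,r}$ and
$$g_{m,r}+\frac1\theta\sum_{k>r}\binom{k+m-1}{k}z^k.$$
The last sum does not depend on $n$ and tends to zero as $r\to\infty$. Thus $V(mn)/n\to hg_m+bm(\mu-\rho)$.

It remains to show that the last two terms in Lemma 8 are $o(n)$ in expectation. We have $L^e_{mn}\le Y_{mn}$, and $E[e^{\theta Y_{mn}}]\le(1-z)^{-m}$ by (5). Hence
$$E[(L^e_{mn}-\Sigma_i)^+]\le\theta^{-1}(1-z)^{-m}\big(E[e^{-\theta D}]\big)^i,$$
which is summable in $i$, uniformly in $n$. Each cycle ends with more than $n$ periods without a delivery, so $E[w]\le E[(\rho n-\Sigma_n)^+]\le z^n/\theta$. □

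### 4.3 Proof of Theorem 7

For (i), let $\rho$ minimize $c$. By Lemma 6, $\underline d<\rho<\mu$. The bound in Lemma 9 equals
$$c^*-\frac{h\,\{mG(\rho)-g_m(\rho)\}-2(b\mu-c^*)}{m+2}.\tag{6}$$
By Theorem 5, we can choose $m$ so that the fraction is positive. Call it $2\delta$. Since $\liminf_\tau C^*_\tau\ge c^*$, the claim follows.

For (ii), consider the convex one-period cost $hE[(y-D)^+]+bE[(D-y)^+]$. At $y=\underline d$, its left derivative is $-b$ and its right derivative is $hq-b(1-q)\ge0$. Every policy therefore costs at least $b(\mu-\underline d)$ per period. The even start with $\rho=\underline d$ sells exactly $\underline d$ in each period and has no leftover. By Lemma 1, $C_\tau(n\underline d)=b(\mu-\underline d)$. □

### 4.4 The Size of the Gain

Define the *profit* of a policy as $b\mu$ minus its average cost. When $b$ is the unit margin, this is the margin on sales less the holding cost.

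For nonconstant demand, Xin and Goldberg [16] show that the optimal cost over all policies converges, as $\tau\to\infty$, to the cost of the best constant-order policy. In our notation, the optimal profit converges to
$$\Pi=\max_{0\le\rho<\mu}\{b\rho-hg_1(\rho)\}.$$

**Theorem 10** *For every nonconstant demand, the profit of the best schedule has lower limit at least $\Pi/3$ as $\tau\to\infty$. For every $\beta>0$, there is an instance with $\Pi>0$ in which the profit of the best constant level has upper limit at most $\beta\Pi$.*

*Proof.* The first claim follows from Lemma 9 with $m=1$.

For the second, let $D$ be $0$ or $1$ with equal probabilities. Let $p=b/h=1+k^{-2}$ for an integer $k\ge4$. By Seppäläinen [14] (see also [11, equation (5.3)]), the minimum of $\sum_{v\in\pi}D_v$ over paths with $\lfloor pm\rfloor$ sites in $m$ rows, divided by $m$, converges almost surely to $(\sqrt p-1)^2/2$. Thus $G(\rho)\ge\rho p-(p-1)^2/8$ for all $\rho$. By Lemma 6, the profit of the best constant level has upper limit at most $hk^{-4}/8$.

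Now take $\rho=1/k$. Kac's formula for the expected maximum of a random walk and Hoeffding's inequality give
$$g_1(\rho)=\sum_{x\ge1}\frac{E[(\rho x-\Sigma_x)^+]}{x}\le\rho\sum_{x\ge1}P[\Sigma_x<\rho x]\le\rho\Big(\sum_{x\le k}2^{-x}+\sum_{x>k}e^{-x/8}\Big).$$
Hence $\Pi\ge hk^{-1}(k^{-2}-8e^{-k/8})$, and it suffices to take $k$ large. □

### 4.5 Remarks

The numerator in (6) is unbounded in $m$. Theorem 7(i) therefore remains true if each shutdown incurs an additional charge of $K\tau$, for any fixed $K$.

The result also holds with integer levels. Choose rates converging to $\rho$ whose products with $n$ are integers, and round the refill levels up. Lemma 8 then holds with $w+1$ in place of $w$, and the estimates in Lemma 9 are locally uniform in the rate. The only effect is to subtract $3h$ from the numerator in (6).

Our proof gives no explicit $\delta$ or $\tau_0$, and $\delta$ may be small. We do not propose shutdowns as a substitute for the policies of [15, 16].

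## 5. Exponential Demand

For exponential demand we can quantify the saving and treat short lead times. Let $U_1<\cdots<U_\tau$ be the order statistics of $\tau$ independent uniform variables on $[0,1]$, and let $U_0=0$. Let $(U'_k)$ be an independent copy, and define
$$a_\tau=n\Big\{E\max_{0\le k\le\tau}(U_k-U'_k)-E\max_{0\le k\le\tau}(U_k-k/n)\Big\}.$$
For example, $a_1=1/12$. The following theorem is proved in Appendix B.

**Theorem 11** *Let $D$ be exponentially distributed.*

*(i) We have $a_\tau>0$ for every $\tau\ge1$, and $a_\tau\sim(\sqrt2-1)\sqrt{\pi\tau/8}$ as $\tau\to\infty$.*

*(ii) The total saving from an even start, $B=\lim_{T\to\infty}\{TC_\tau(\rho n)-V(T)\}$, exists. For fixed $\rho\in(0,\mu)$,*
$$B\sim(\sqrt2-1)\sqrt{\pi/8}\;h\rho\,\tau^{3/2}\qquad\text{as }\tau\to\infty.$$

*(iii) If $\tau\ge1$ and $b/h\le a_\tau/7$, then $J_\tau(S^*/n,m)<C^*_\tau$ for all large $m$, where $S^*$ is an optimal constant level.*

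## 6. Conclusion

In a stationary lost sales system with a long lead time, the best constant base-stock level is not the best predetermined sequence of levels. The only exception occurs when it is optimal to stock just the minimum demand. We have not determined the best schedule. Nor have we shown that the order $\sqrt\tau$ in Theorem 11(iii) is necessary, or that it suffices for other demand distributions.

## Appendix A. Proof of Lemma 4 and Theorem 5

*Proof of Lemma 4.* Call an entry *small* if it is at most $\underline d+\eta$, and *large* otherwise. Choose $\eta>0$ so that the probability $q'$ of a small entry satisfies $q'(1+1/\kappa)=1-2\sigma$ for some $\sigma>0$. Let $\epsilon\le\sigma$.

Fix a set $\mathcal X$ of at most $\epsilon x$ columns. Search the remaining columns in order, starting in row 1. At a small entry, move to the next remaining column in the same row. At a large entry, move up one row. The inspected entries are i.i.d.

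Suppose some path with $x$ sites in $m$ rows has only small entries outside $\mathcal X$. The search never rises above this path, so it finds $x-|\mathcal X|$ small entries before it finds $m$ large ones. Thus at least $(1-\sigma)x$ of its first $x+m$ entries are small, while the expected number is at most $(1-2\sigma)x$. By Hoeffding's inequality, this has probability at most $\exp\{-2\sigma^2x/(1+1/\kappa)\}$.

There are at most $(e/\epsilon)^{\epsilon x}$ choices of $\mathcal X\subseteq\{1,\ldots,x\}$. Taking $\epsilon$ small completes the proof. □

The proof of Theorem 5 has three steps. An average of shifted copies of $H_m$ has variance $O(m/\log m)$. The fluctuations of $H_m$ nevertheless diverge. Finally, if $mG-g_m$ were bounded, diverging fluctuations would grow almost diffusively, contradicting the first step.

Subtracting $\underline d$ from $D$ and $\rho$, we assume $\underline d=0<\rho<\mu$. Below, $K$ denotes a constant that does not depend on $m$ and may change from line to line. Let $H[x;y,y']$ be the best weight of a path that starts in column $x+1$ and uses rows $y+1,\ldots,y'$. It has the law of $H_{y'-y}$. With $k=\lceil m^{1/4}\rceil$, define
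$$\bar H_m=\frac1k\sum_{j=0}^{k-1}H[0;j,j+m].$$

**Lemma A.1** *For $m\ge2$, $\operatorname{Var}H_m\le Km$ and $\operatorname{Var}\bar H_m\le Km/\log m$.*

*Proof.* We follow the method of [3, 4]. Write $D_v=F^{-1}(u_v)$ with independent uniform variables $u_v$. By dominated convergence, there is $\zeta>0$ such that
$$z':=E\exp\{\theta(\rho-D_v)+\zeta(1-\log u_v)\}<1.$$
Since $W(\pi^*)\ge0$, summing over paths as in (5) gives
$$E\exp\Big\{\zeta\sum_{v\in\pi^*}(1-\log u_v)\Big\}\le(1-z')^{-m}.$$
By Jensen's inequality,
$$E\sum_{v\in\pi^*}(1-\log u_v)\le Km.\tag{7}$$
Let a superscript $v$ indicate that $D_v$ is replaced by an independent copy $D'_v$. Then
$$(H_m-H_m^v)^+\le D'_v\,\mathbb I[v\in\pi^*].\tag{8}$$
The Efron–Stein inequality and (7) give the first bound.

For a square-integrable function $f$ of $(u_v)$, let $d_v$ be its martingale differences in a fixed enumeration of the sites. Let $f^{v,i}$ be its value after the $i$th binary digit of $u_v$ is flipped, and put $\mathcal E(f)=\sum_{v,i}E[(f-f^{v,i})^2]$. With $\operatorname{Ent}(X)=E[X\log X]-E[X]\log E[X]$, we have
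$$\operatorname{Var}f\cdot\log\frac{\operatorname{Var}f}{\sum_v(E|d_v|)^2}\ \le\ \sum_v\operatorname{Ent}(d_v^2)\ \le\ 2\,\mathcal E(f).\tag{9}$$
The first inequality is due to Falik and Samorodnitsky [5]. The second is the logarithmic Sobolev inequality for fair bits, together with the orthogonality relation $\sum_v\mathcal E(d_v)=\mathcal E(f)$. See [4, Lemmas 3.3 and 6.3].

Take $f=\bar H_m$. By (8),
$$E|d_v|\le2E[(f-f^v)^+]\le2\mu\,p_v,\qquad\text{where}\quad p_v=\frac1k\sum_{j=0}^{k-1}P[v-(0,j)\in\pi^*].$$
A path has at most one site in each column, so $p_v\le1/k$. Also $\sum_vp_v=E|\pi^*|\le Km$. Hence $\sum_v(E|d_v|)^2\le Km^{3/4}$.

By convexity, $\mathcal E(\bar H_m)\le\mathcal E(H_m)$. To bound the latter, fix $v$ and condition on all other entries. There are then constants $H'$ and $s_0\ge0$ such that
$$H_m=H'+(s_0-D_v)^+=H'+\int_0^{s_0}\mathbb I[u_v\le F(s)]\,ds.$$
Let $\Lambda(t)=t(1-\log t)$, which is increasing on $[0,1]$. Flipping digit $i$ changes $\mathbb I[u_v\le t]$ with probability at most $2\min\{t,1-t,2^{-i}\}$. The sum of these bounds over $i$ is at most $K\Lambda(t)\Lambda(1-t)$.

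Put $a=P[D<s_0]$. By Minkowski's inequality, the conditional contribution of $v$ to $\mathcal E(H_m)$ is at most
$$K\Lambda(a)\Big(\int_0^\infty\sqrt{\Lambda(1-F(s))}\,ds\Big)^2\le K\Lambda(a),$$
where the integral is finite because $D$ has $2+\varepsilon$ moments. Now $\Lambda(a)=\int_0^a(-\log u)\,du$, and $u_v<a$ implies $v\in\pi^*$. Summing over $v$ and using (7) gives $\mathcal E(H_m)\le Km$.

If $\operatorname{Var}\bar H_m\le m^{7/8}$, we are done. Otherwise the logarithm in (9) is at least $\frac18\log m-K$, and the second bound follows. □

**Lemma A.2** *For every $R>0$, $\sup_aP[a\le H_m\le a+R]\to0$ as $m\to\infty$.*

*Proof.* We adapt the argument of [13]. The initial run of zeros in row 1 has expected length $q/(1-q)$, and $H_1$ is at least $\rho$ times this length. With positive probability it is strictly larger, since the first nonzero entry may be followed by a long run of entries below $\rho/2$. We may therefore fix $\kappa$ with
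$$q/(1-q)<\kappa<g_1/\rho.$$
Let $\eta$ and $\epsilon$ be given by Lemma 4.

Take an integer $y\in[m^{3/4},m)$, and let $x=\lceil\kappa y\rceil$. Deleting the first site of a path shows that $\rho x'+H[x';y,m]$ is nondecreasing in $x'$. Hence, if $\pi^*$ has fewer than $x$ sites in the first $y$ rows, then
$$H_m-H[x;y,m]-\rho x\le0.$$
By Lemma 3, the left side has mean at least $(g_1-\rho\kappa)y-\rho$. Its variance is at most $Km$. By Chebyshev's inequality, this event has probability $O(m^{-1/2})$.

Combine this with Lemma 4. With probability $1-o(1)$, uniformly in $y$, the path $\pi^*$ has at least $\epsilon x/2$ sites with $D_v>\eta$ in the box
$$\mathcal B_y=(\epsilon x/2,\ x]\times[1,y].$$
This box has at most $x^2/\kappa$ sites. Taking $y$ along a geometric progression with a large fixed ratio gives at least $(\log m)/K$ disjoint boxes.

Let $\mathcal A=\{a\le H_m\le a+R\}$ and $P_v=P[\mathcal A,\ v\in\pi^*,\ D_v>\eta]$. For each box,
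$$\sum_{v\in\mathcal B_y}P_v\ge\frac{\epsilon x}{2}\big(P[\mathcal A]-o(1)\big).$$
Applying the Cauchy–Schwarz inequality in each box gives
$$\sum_vP_v^2\ge\frac{\log m}{K}\Big(\big(P[\mathcal A]-o(1)\big)^+\Big)^2.\tag{10}$$

For an upper bound, let $\phi(t)=\min\{(t-a)^+,R+\eta\}$ and $\xi_v=\mathbb I[D_v\le\eta/2]$. Then
$$\operatorname{Cov}(\phi(H_m),\xi_v)=E\big[(\phi(H_m^v)-\phi(H_m))\,\mathbb I[D'_v\le\eta/2<D_v]\big]\ \ge\ \frac\eta2\,F(\eta/2)\,P_v .$$
Indeed, the integrand is nonnegative. It is at least $\eta/2$ when $D_v'\le\eta/2$ and the event defining $P_v$ occurs. The $\xi_v$ are independent and $F(\eta/2)>0$, so Bessel's inequality gives $\sum_vP_v^2\le K(R+\eta)^2$. Comparison with (10) proves the lemma. □

*Proof of Theorem 5.* Suppose that $mG-g_m\le N$ for all $m$. Let $X_m$ be the difference of two independent copies of $H_m$, and define
$$\psi_m(\omega)=1-\big|E[e^{i\omega H_m}]\big|^2=2E[\sin^2(\omega X_m/2)].$$
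For a positive integer $r$, the inequality $|\sin rt|\le r|\sin t|$ gives $\psi_m(\omega/r)\ge\psi_m(\omega)/r^2$.

By Lemma 3, $H_{r^2m}$ is a sum of $r^2$ independent copies of $H_m$ plus a nonnegative remainder. The remainder has mean $g_{r^2m}-r^2g_m\le r^2N$. Therefore, for $\omega>0$,
$$\psi_{r^2m}(\omega/r)\ \ge\ 1-\big(1-\psi_m(\omega)/r^2\big)^{r^2}-2Nr\omega\ \ge\ 1-e^{-\psi_m(\omega)}-2Nr\omega .\tag{11}$$

Choose $\omega_0>0$ so small that
$$2N\omega_0\,2^{\,l-l(l-1)/2}\le\frac{l}{2(l+1)^2(l+2)}\qquad\text{for all } l\ge1.$$
By Lemma A.2, $|X_m|\to\infty$ in probability. Hence
$$\frac1{\omega_0}\int_0^{\omega_0}\psi_m(\omega)\,d\omega=1-E\Big[\frac{\sin(\omega_0X_m)}{\omega_0X_m}\Big]\longrightarrow1.$$
So there are $m_1$ and $\omega_1\in(0,\omega_0]$ with $\psi_{m_1}(\omega_1)\ge1/2$. Set $m_{l+1}=4^lm_l$ and $\omega_{l+1}=2^{-l}\omega_l$. We claim that
$$\psi_{m_l}(\omega_l)\ge\frac1{l+1}\qquad\text{for all } l\ge1.\tag{12}$$
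This holds for $l=1$. If it holds for $l$, then (11) with $r=2^l$ gives
$$\psi_{m_{l+1}}(\omega_{l+1})\ge\frac1{l+1}-\frac1{2(l+1)^2}-\frac{l}{2(l+1)^2(l+2)}=\frac1{l+2}.$$

On the other hand, $H_m$ and $\bar H_m$ both have mean $g_m$, and both are at most $H_{m+k}$. Thus
$$E|H_m-\bar H_m|\le2(g_{m+k}-g_m)\le2(kG+N).$$
By Lemma A.1,
$$\psi_m(\omega)\le\omega^2\operatorname{Var}\bar H_m+2\omega\,E|H_m-\bar H_m|\le\frac{K\omega^2m}{\log m}+K\omega m^{1/4}.$$
The product $\omega_l^2m_l$ does not depend on $l$, and $\log m_l\ge l(l-1)\log2$. Hence $\psi_{m_l}(\omega_l)=O(l^{-2})$, which contradicts (12). □

## Appendix B. Proof of Theorem 11

By scaling, we take $\mu=1$. We use two results of Huh et al. [9, Lemma A.1 and Theorem 4], specialized to exponential demand. Under a constant level $S>0$, the state converges in total variation to a unique stationary law, uniformly over initial states with inventory position at most $S$. Also, $C_\tau$ has a minimizer $S^*>0$.

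The next lemma is a form of Burke's theorem for batch queues (compare [11]).

**Lemma B.1** *In the stationary system with level $S$, given the leftover $L$, the last $n$ sales are uniformly distributed on the simplex of nonnegative vectors with sum $S-L$. If $S=\rho n$ with $\rho<1$ fixed, then $\ell(S)=O(1)$ as $\tau\to\infty$.*

*Proof.* The state before demand is determined by the last $\tau$ sales $(y_1,\ldots,y_\tau)$, listed from the most recent. The on-hand stock is $I=S-y_1-\cdots-y_\tau$. Give the state a density proportional to $e^{-(y_1+\cdots+y_\tau)}$ on $\{I\ge0\}$, and let $y_0=\min\{D,I\}$ be the next sale.

On $\{y_0+\cdots+y_\tau<S\}$, the joint density is proportional to $e^{-(y_0+\cdots+y_\tau)}$. On the face where the sum equals $S$, it is proportional to the constant $e^{-(S-I)}e^{-I}$. Thus $(y_0,\ldots,y_\tau)$ is uniform given its sum. In particular it is exchangeable, so the new state $(y_0,\ldots,y_{\tau-1})$ has the same law as the old one. This law is therefore the stationary law.

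Under it, $I$ has a density proportional to $e^{x}(S-x)^{\tau-1}$ on $[0,S]$. The logarithmic derivative is at most $1-(\tau-1)/S$, which tends to $1-1/\rho<0$. Hence $\ell(S)\le E[I]=O(1)$. □

*Proof of (i).* Let $k^*$ maximize $U_k-k/n$. Since $E[U_k']=k/n$,
$$E[U_{k^*}-U'_{k^*}]=E\max_k(U_k-k/n).$$
With positive probability, $k^*$ does not maximize $U_k-U'_k$. So $a_\tau>0$.

The process $\sqrt n\,(U_k-k/n)$ converges to a Brownian bridge, whose maximum has mean $\sqrt{\pi/8}$. The process $\sqrt n\,(U_k-U'_k)$ converges to $\sqrt2$ times a Brownian bridge. The Dvoretzky–Kiefer–Wolfowitz inequality gives uniform integrability, and the asymptotic formula follows. □

*Proof of (ii).* Let $S=\rho n>0$ and $\ell=\ell(S)$. Compare the even start with a stationary start, whose pipeline and sales we denote by $\tilde A_k$ and $\tilde Z_t$. The stationary start has expected cost exactly $TC_\tau(S)$ over $T$ periods. Deliveries repeat the sales made $n$ periods earlier, so Lemma B.1 gives
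$$\tilde A_0=0,\qquad \tilde A_k=L'+(S-L')U'_k\quad(1\le k\le\tau),$$
where $L'$ is a stationary leftover independent of $(U'_k)$.

The covering problem is symmetric under time reversal. Hence $M(0,t)-M(k,t)$ is the sum of the last $k$ sales of a system that starts with $S$ units on hand and faces the demands $D_t,\ldots,D_1$. As $t\to\infty$, these bounded sums converge jointly in law to $R_k=(S-L)U_k$. Here $(L,(U_k))$ is an independent copy of $(L',(U'_k))$. By (3),
$$E[Z_t-\tilde Z_t]\longrightarrow\Delta:=E\max_{0\le k\le\tau}(R_k-\tilde A_k)-E\max_{0\le k\le\tau}(R_k-\rho k).$$
Since $E[\tilde A_k]-\rho k=\ell\,(1-k/n)$ for $k\ge1$, equation (4) gives
$$B=(hn+b)\Delta+h\tau\ell/2.\tag{13}$$
Finally, $SU_k-L\le R_k\le SU_k$ and $SU'_k\le\tilde A_k\le SU'_k+L'$. Therefore
$$\rho a_\tau-2\ell\le\Delta\le\rho a_\tau+\ell.\tag{14}$$
For fixed $\rho<1$ we have $\ell=O(1)$, and the claim follows from (i). □

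*Proof of (iii).* Let $\rho=S^*/n$, $\lambda=\lambda(S^*)$, and $\ell=\ell(S^*)$. Since $C^*_\tau\le C_\tau(0)=b\mu$, we have
$$h\ell\le b\lambda\le b\rho.$$
By (14) and the hypothesis, $\Delta\ge\rho(a_\tau-2b/h)\ge5b\rho/h$. By (13), $B\ge5nb\rho$.

Let $m\to\infty$ with $\tau$ fixed. Then $E[L^e_{mn}]\to\ell$. The stock $w$ at the start of a cycle is at most the leftover in period $mn+\tau$ of the preceding cycle. From period $n$ to period $mn+\tau$, that cycle has the same deliveries and sales as under the constant level $S^*$. Uniform convergence therefore gives $E[w]\le\ell+o(1)$, uniformly over cycles.

By Lemma 8, the expected cost of each cycle minus $(m+2)nC^*_\tau$ is at most
$$-B+2n(b\mu-C_\tau^*)+(4n+1)h\ell+o(1)=-B+2nb\lambda+(2n+1)h\ell+o(1).$$
This is at most $-(n-1)b\rho+o(1)$, which is negative for large $m$. □
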